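# Temporal Control Formulas Capture Tractability for Hereditary STRIPS Families with Undoable Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which planning problems can be solved by a single formula of prenex First-Order Temporal Logic (FTL), used as control knowledge. The formula is evaluated on the trace after every move, and the agent may make any move that keeps it true. We assume that traces record the moves, and that moves can be undone, either by backtracking or because the actions are invertible. We consider hereditary families of STRIPS instances, which are closed under deleting objects and under replacing the goal by the precondition of an operator. The set of all instances of a domain is such a family. We prove that a hereditary family has a polynomial-time planner if and only if some formula with prefix $\forall^*\exists^*$ leads the agent to the goal of every solvable instance in polynomially many moves. The formula uses no recursion, counting, order on the objects or auxiliary memory. The result fails for state-based policies, even in counting logic, and it fails when moves cannot be undone. Unless P = NP, it also fails for some non-hereditary families.

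## 1 Introduction

Bacchus and Kabanza [3] showed that a few hand-written temporal formulas can remove most of the search from many planning benchmarks. Such control knowledge is stated once for a domain and applies to instances of any size, which makes it an attractive target for learning [8]. Lequen [17] learns FTL formulas with prefix $\forall^*\exists^*$ that recognize an agent from its traces, and proposes to extend the method to control knowledge. This raises a question that comes before any learning algorithm: for which domains does the language contain a formula that solves the domain?

The same question is central in generalized planning, where policies are usually conditions on the current transition [5, 12]. Policies built from description logics or graph neural networks inherit the limits of counting logics with few variables, and these limits already show on benchmarks [10, 15]. Richer languages give the policy pointers, registers or internal modes [4, 21], or mark the decisions at which it may search [11]. FTL has none of these. It has no recursion either, and a prenex formula follows each tuple of objects separately through time. One would therefore expect it to miss many tractable domains.

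In this paper, we show that it misses none, provided that moves are recorded and can be undone. For hereditary families, polynomial-time planning coincides with polynomial-length control by a $\forall^*\exists^*$ formula. On these families, no larger language with polynomial-time evaluation can control more in polynomially many moves. In contrast, we exhibit a tractable, invertible, hereditary family that no state-based policy solves, in counting logic with any finite number of variables.

The proof uses the trace as a memory. The agent writes by applying operators and undoing them, and the formula reads what was written. The difficulty is that the agent can only use applicable operators. To write about an object, it has to reach a state in which that object can be acted on, and finding such a state is itself a planning task. We break this circle in stages. The objects handled so far address enough memory to run the planner on the sub-instance that they induce. The planner then supplies a route to a new object, and the route is stored for later use.

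Several ingredients have precedents. Building an order from arbitrary choices is a standard device in database theory [1]. Writing memory through actions appears in reinforcement learning [20], and using earlier outputs as a tape underlies results on chain of thought [19]. The closest idea we know is that of Disser, Hackfeld and Klimm [9], whose agent explores a graph by using the explored part as memory. Their agent carries pebbles, whereas ours leaves no mark in the state. To our knowledge, the characterization itself is new.

Our result concerns expressive power. The formulas that we construct are large, and the agent makes many back-and-forth moves, which can be erased afterwards to obtain a loop-free plan. When moves are undone by backtracking, our formulas also see the abandoned branches, which those of [3] do not.

Section 2 presents the planning model and the logic, and Section 3 states the main result. Section 4 turns a planner into a program that discovers objects in stages. Section 5 encodes this program into FTL. Section 6 examines the role of each assumption.

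## 2 Background

### 2.1 Planning with PDDL

**Definition 1 (Domain and instance).** A *domain* consists of finitely many predicates and action schemas. A schema $a(x_1,\dots,x_l)$ has three sets pre, add and del of atoms over its parameters. An *instance* is a triple $\Pi=\langle O,I,G\rangle$, where $O$ is a finite non-empty set of objects, and $I$ and $G$ are sets of fluents (ground atoms).

An *operator* $o$ is obtained by substituting objects for the parameters of a schema. It is applicable in a state $s$ if $\mathrm{pre}(o)\subseteq s$, and it leads to $s[o]=(s\setminus\mathrm{del}(o))\cup\mathrm{add}(o)$. Note that $s[o][o]=s[o]$ whenever the left side is defined. A *goal state* is a superset of $G$. A *plan* is a sequence of operators leading from $I$ to a goal state.

Types are represented by static unary predicates. The domain is fixed throughout, and complexity is measured in $n=|O|$. For a set $X$ of fluents and $S\subseteq O$, we write $X|_S$ for the fluents of $X$ whose arguments all lie in $S$.

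**Definition 2 (Hereditary family).** A *sub-instance* of $\Pi$ is an instance $\langle S,I|_S,G'\rangle$, where $S\subseteq O$, and $G'$ is either $G|_S$ or $\mathrm{pre}(o)|_S$ for an operator $o$ of $\Pi$. A *family* $\mathcal Q$ is a set of instances closed under renaming objects. We write $\mathcal Q^{\downarrow}$ for the family of all sub-instances of its members, and call $\mathcal Q$ *hereditary* if $\mathcal Q^{\downarrow}=\mathcal Q$.

The family $\mathcal Q^{\downarrow}$ is always hereditary. A *planner* for $\mathcal Q$ is a deterministic algorithm that, on each instance of $\mathcal Q$, returns a plan or correctly reports that there is none. The family is *tractable* if it has a polynomial-time planner.

**Moves.** We consider two ways of undoing an operator.

- In the *search setting*, which applies to every family, a move is an operator $o=a(\bar x)$ or an undo $o^{-1}=a^{-1}(\bar x)$. Here $a^{-1}$ is a new name, and $(o^{-1})^{-1}=o$. An operator is legal when it is applicable. The undo $o^{-1}$ is legal when $o$ is the most recent operator not yet undone, and it restores the state in which $o$ was applied.
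- In the *acting setting*, the legal moves are just the applicable operators, and the family must be *invertible*. This means that there is an involution $o\mapsto o^{-1}$, given for each schema by a schema and a permutation of the parameters, such that $s[o][o^{-1}]$ is defined and equals $s$ whenever $o$ is applicable in a reachable state $s$. The usual instances of Blocksworld are an example.

In both settings, a sequence $P$ of applicable operators can be followed by $P^{-1}$, the sequence of their inverses in reverse order, which retraces the same states. A *trace* is a sequence $s_0,\mu_1,s_1,\mu_2,\dots$ of states and legal moves with $s_0=I$.

### 2.2 First-Order Temporal Logic (FTL)

**Syntax and semantics.** As in [17], an FTL formula is a prefix of quantifiers over objects, followed by a quantifier-free formula of linear temporal logic. It is evaluated at position 0 of a finite trace. The following atoms hold at position $i$:

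- the fluents of $s_i$;
- $p^G(\bar x)$, for each $p(\bar x)\in G$;
- if $i\ge1$ and $\mu_i=b(x_1,\dots,x_l)$, the atoms $\mathrm{did}_b$ and $\mathrm{arg}_j(x_j)$ for $j\le l$.

The last item is our only addition to the vocabulary of [17]. There is no equality predicate.

**Local formulas.** A *local formula* may have free object variables, but it quantifies only over positions, which it compares with $<$. Its other atoms state that an FTL atom holds at a position.

We use Kamp's theorem for finite words [16, 7]: every first-order sentence over finite non-empty words with $<$ is equivalent to a temporal formula in $\bigcirc$ and $\mathsf U$, evaluated at the first position. Treating FTL atoms as letters, we obtain that every local formula without free position variables is equivalent to a quantifier-free FTL formula.

A formula is $\Sigma_1$, $\Pi_1$ or $\Sigma_2$ if it is a local formula preceded by object quantifiers $\exists^*$, $\forall^*$ or $\exists^*\forall^*$, respectively. Up to equivalence, $\Sigma_2$ contains $\Sigma_1$ and $\Pi_1$, and is closed under $\wedge$, $\vee$ and $\exists$.

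A *move variable* consists of a name and a tuple of object variables. Quantifying over it abbreviates a finite disjunction or conjunction over names, followed by object quantifiers. We refer to moves only through two local formulas:

$$\mathrm{mv}(\mu,i):\ \mu_i=\mu, \qquad\qquad \mathrm{in}(y,i):\ y\text{ is an argument of }\mu_i.$$

Equality with an argument of a move $\mu$ that has been played is also local. Indeed, $y$ is the $j$-th argument of $\mu$ iff the move obtained by putting $y$ in that place is played at a position at which $\mu$ is played.

## 3 The control problem

### 3.1 Problem definition

**Definition 3 (Control).** A *run* of a formula $\psi$ on $\Pi$ is a finite or infinite trace that does not continue past a goal state, and whose finite prefixes with at least one move all satisfy $\psi$. The formula *controls* $\mathcal Q$ if, on every solvable instance of $\mathcal Q$, every maximal run is finite and ends in a goal state. It does so *within $f(n)$ moves* if these runs have at most $f(n)$ moves.

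Thus the agent succeeds whichever permitted moves it chooses. In the acting setting, a maximal run is a plan. In the search setting, its operators that were not undone form a plan.

### 3.2 Main result

**Theorem 1.** *Let $\mathcal Q$ be any family in the search setting, or an invertible family in the acting setting. Suppose that $\mathcal Q^{\downarrow}$ has a planner that runs in polynomial space, output included, and in time $T(n)\geq 1$, with $T$ non-decreasing. Then some FTL formula with prefix $\forall^*\exists^*$ controls $\mathcal Q$ within $\mathrm{poly}(n)\cdot T(n)$ moves.*

The proof occupies Sections 4 and 5. We first derive the characterization.

**Theorem 2.** *Let $\mathcal Q$ be a hereditary family in the search setting, or a hereditary invertible family in the acting setting. The following are equivalent:*

1. *$\mathcal Q$ is tractable.*
2. *Some $\forall^*\exists^*$ formula controls $\mathcal Q$ within polynomially many moves.*
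3. *Some FTL formula controls $\mathcal Q$ within polynomially many moves.*

*Proof.* Theorem 1 gives (1) ⇒ (2), and (2) ⇒ (3) is immediate. Suppose that $\psi$ controls $\mathcal Q$ within $p(n)$ moves. There are polynomially many moves, and a fixed formula can be evaluated in polynomial time. We can therefore build a run by always taking the first permitted move, for at most $p(n)$ steps. This run reaches a goal state iff the instance is solvable, and it then yields a plan. ∎

In particular, a STRIPS domain has a polynomial-time planner iff one $\forall^*\exists^*$ formula controls all its instances within polynomially many moves in the search setting.

Theorem 1 also applies to intractable families. If the solvable instances of $\mathcal Q^{\downarrow}$ have plans of polynomial length, then exhaustive search is a polynomial-space planner. Hence a $\forall^*\exists^*$ formula controls $\mathcal Q$ in either setting, possibly with exponentially long runs.

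## 4 Planning with a growing set of objects

In this section, we define a simple model of computation and implement the planner in it.

**Anchors and routes.** A program works with an operator $h$ and a growing list of operators $o_1,\dots,o_m$, called *anchors*, where $m\ge1$. Let $S_m$ be the set of arguments of $h,o_1,\dots,o_m$. Then $|S_m|=O(m)$.

A *reference* $(r,j)$, with $r\le m$, denotes the $j$-th entry of the list formed by the arguments of $o_r$ followed by those of $h$. It is undefined if that list is too short. The index $j$ ranges over a fixed finite set, and every object of $S_m$ has a reference.

A *route* is a possibly empty sequence of operators that is applicable from $I$ and visits pairwise distinct states.

**Programs.** A program has finitely many lines, registers and arrays. Registers hold values in $\{1,\dots,m\}$, initially 1. Arrays are Boolean, have fixed dimensions, and are initially false. The instructions are:

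- $x:=1$, $x:=y$ and $x:=y\oplus1$, where $y\oplus1$ is $y+1$ if $y<m$, and 1 otherwise;
- $R(x_1,\dots,x_l):=\text{true}$ and $R(x_1,\dots,x_l):=\text{false}$;
- conditional jumps;
- `explore`.

A jump may test $x=y$, an array entry, or one of the following conditions. References in tests have the form $(x,j)$, for a register $x$ and a constant $j$.

- **(T1)** A reference is defined, or two references denote the same object.
- **(T2)** A fluent given by references belongs to $I$, or belongs to $G$.
- **(T3)** $G\setminus G|_{S_m}\subseteq I$.
- **(T4)** A schema is given, with references for a proper subset of its parameters. The other parameters can take values outside $S_m$ so that the resulting operator $o$ satisfies $\mathrm{pre}(o)\setminus\mathrm{pre}(o)|_{S_m}\subseteq I$.

In (T4), the set $\mathrm{pre}(o)|_{S_m}$ depends only on the schema and the references.

**Stored routes.** Fix constants $c$ and $d$. A route whose operators have all their arguments in $S_m$ is *stored in row $m$* as follows. Its states receive distinct names $(e,\bar p)$, with $e\le c$ and $\bar p\in\{1,\dots,m\}^d$. The arrays are:

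- $\mathrm{Used}_e(m,\bar p)$, which says that the name is in use;
- $\mathrm{Last}_e(m,\bar p)$, which says that it names the last state;
- $\mathrm{Val}_{e,p,\bar j}(m,\bar p,\bar r)$, which says that the fluent with predicate $p$ and arguments $(r_1,j_1),(r_2,j_2),\dots$ holds in that state;
- $\mathrm{Leave}_{e,a,\bar j}(m,\bar p,\bar r)$ and $\mathrm{Enter}_{e,a,\bar j}(m,\bar p,\bar r)$, which say that the route leaves or enters that state by the operator with schema $a$ and those arguments.

These entries are filled for all defined references with indices at most $m$. The subscripts range over finite sets, so there are finitely many arrays.

An `explore` instruction is *valid* if row $m$ stores a route $P_{m+1}$ that ends either in a goal state, or in a state where some operator with an argument outside $S_m$ is applicable. If the route ends in a goal state, the execution succeeds and stops. Otherwise an arbitrary such operator becomes $o_{m+1}$, and $m$ increases by one.

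**Lemma 3.** *Under the hypothesis of Theorem 1, there is a program with the following property. On every solvable $\Pi\in\mathcal Q$, for all operators $h,o_1$ and all later choices of anchors, every `explore` is valid, no row is modified after its `explore`, and the execution succeeds after $\mathrm{poly}(n)\cdot T(n)$ instructions. The stored routes have polynomial length.*

*Proof.* A program can simulate a Turing machine with $c\,m^d$ tape cells. Cells are indexed by pairs $(e,\bar p)$, and there is one array for each $e$ and each tape symbol. The head position is kept in $d$ registers and the line number. Moving the head increments or decrements a counter, at a cost polynomial in $m$. For suitable $c$ and $d$, the tape exceeds any given polynomial bound for all $m\ge1$.

The program repeats the following stage.

1. It clears the tape and copies onto it the outcomes of (T1)–(T4) for all references. These determine $\langle S_m,I|_{S_m},G|_{S_m}\rangle$ up to renaming.
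2. It lists the candidate goals. These are $G|_{S_m}$ if (T3) holds, and $\mathrm{pre}(o)|_{S_m}$ for each positive outcome of (T4).
3. It runs the planner on $\langle S_m,I|_{S_m},G'\rangle$ for each candidate $G'$, and keeps the first plan found. These instances belong to $\mathcal Q^{\downarrow}$. If $S_m$ is empty, there are only finitely many possible tasks, and a table replaces the planner.
4. It removes the loops from this plan, stores the result in row $m$, and executes `explore`.

For step 4, the simulated machine outputs the entries of the row in the order in which the program's loops enumerate them. A stage needs space $\mathrm{poly}(m)$ and $\mathrm{poly}(m)\cdot T(n)$ instructions, and its route has length $\mathrm{poly}(m)$. We choose $c$ and $d$ accordingly.

An operator with arguments in $S_m$ tests and changes only fluents over $S_m$. A plan of the sub-instance is thus applicable in $\Pi$, and leaves all other fluents as they are in $I$. By (T3) and (T4), any route stored in step 4 makes `explore` valid.

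We now show that some candidate is solvable. Take a plan for $\Pi$. If all its arguments lie in $S_m$, then (T3) holds and the plan achieves $G|_{S_m}$. Otherwise, let $o$ be its first operator with an argument outside $S_m$. The preceding operators achieve $\mathrm{pre}(o)|_{S_m}$ and leave the other preconditions of $o$ unchanged. These therefore belong to $I$, so $\mathrm{pre}(o)|_{S_m}$ is a solvable candidate.

Every stage that does not succeed adds an object to $S_m$. Hence there are at most $n+1$ stages. ∎

## 5 Encoding into FTL

We fix the program of Lemma 3 and a solvable instance $\Pi\in\mathcal Q$ whose initial state is not a goal state. We describe the intended runs, show how to read the program's configuration from them, and then enforce them. An intended run always stops at its first goal state.

### 5.1 Writing an execution into the trace

**Opening.** The first move is any operator $h$ with $I[h]\ne I$. One exists because $\Pi$ is solvable. Note that $h\ne h^{-1}$, since applying $h$ again cannot lead back to $I$. There are then two cases.

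- If some operator $g\notin\{h,h^{-1}\}$ is applicable in $I[h]$, the agent plays any such $g$, and then $g^{-1}$. We set $P_1=(h)$.
- Otherwise, the agent plays $h^{-1}$, then any operator $g\notin\{h,h^{-1}\}$ applicable in $I$, and then $g^{-1}$. We let $P_1$ be empty.

In the second case, such a $g$ exists. If it did not, only $h$ and $h^{-1}$ could be applied in $I$ and $I[h]$. Since $s[o][o]=s[o]$, these would be the only reachable states. Then $I[h]$ would be a goal state, and the run would have stopped.

We set $o_1=g$ and start the program.

**Blocks.** The *label* $\sigma$ of an executed instruction is its line number, together with the outcome of its test if it has one. We assign distinct integers $k_\sigma\ge2$ to the finitely many labels.

The *target* of the instruction is the new value for a register assignment, $m+1$ for `explore`, and 1 otherwise. Let $r$ be the target, and let $r'$ be the previous target, initially 1. The instruction is written as the *block*

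$$P_{r'}^{-1}\ \ (h\,h^{-1})^{k_\sigma}\ \ P_r\ \ o_r\,o_r^{-1}. \tag{1}$$

The agent returns to $I$, signals the label, walks to the target anchor, and applies and undoes it. For `explore`, the anchor $o_{m+1}$ is chosen when the agent reaches the end of $P_{m+1}$. All these moves are legal in both settings.

A *reversal on $\mu$* is a position $i$ with $\mu_{i-1}=\mu$ and $\mu_i=\mu^{-1}$. A *turn* is a reversal on a move other than $h$ and $h^{-1}$.

**Lemma 4.** *In an intended run, the turns are exactly the last positions of the opening and of the completed blocks. The reversals on $h$ are exactly the pairs $h\,h^{-1}$ displayed in (1), and the initial pair in the second case of the opening.*

*Proof.* Let $W_r=P_r\,o_r$. A route contains no reversal, since a reversal repeats a state. Moreover, $o_r\notin\{h,h^{-1}\}$, and neither $o_r$ nor $o_r^{-1}$ occurs in $P_r$. For $r=1$ this follows from the choice of $g$. For $r\ge2$ it holds because $o_r$ has an argument outside $S_{r-1}$. Hence $W_r$ and $W_r^{-1}$ contain no reversal.

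The moves of the run form a prefix of a word in which factors $W_rW_r^{-1}$ alternate with factors $(h\,h^{-1})^k$. A factor of the first kind contains exactly one reversal, which is a turn on $o_r$. Inside a factor of the second kind, the reversals other than the displayed pairs are on $h^{-1}$. A reversal across a boundary has second move $h$ or first move $h^{-1}$, so it is also on $h^{-1}$. ∎

We call each factor $(h\,h^{-1})^{k_\sigma}$ a *signal*. Consecutive signals are separated by at least two moves.

### 5.2 Reading the configuration

Consider a prefix of an intended run that contains the whole opening. Let $N$ be its last position, $\tau$ its last turn, and $\ell$ the anchor of that turn. The *current configuration* of the program is the one reached after the completed blocks.

The condition "$i$ is a turn on $\mu$" is local. It reads

$$\mathrm{mv}(\mu,i-1)\wedge\mathrm{mv}(\mu^{-1},i)\wedge\neg\mathrm{mv}(\mu,1)\wedge\neg\mathrm{mv}(\mu^{-1},1).$$

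A $\Pi_1$ formula $\mathrm{Setup}(h,g,\ell)$ can thus say that $h$ is the first move, that the first turn is on $g$, and that the last turn is on $\ell$. It has exactly one solution on our prefix, and none before the opening is complete.

All formulas below have $h,g,\ell$ as parameters. In particular, $\tau$ is locally definable as the last turn on $\ell$. A register value $r$ is represented by the move $o_r$.

**Lemma 5.** *The following are local: being an anchor; equality and order of anchors; membership in $S_m$; the current line; the current value of a register; and the current value of an array entry.*

*Proof.* By Lemma 4, the anchors are the moves that have a turn. They are pairwise distinct and are ordered by their first turns. Two anchors are equal iff they have a common turn. An object $y$ lies in $S_m$ iff $\mathrm{in}(y,i)$ holds for some $i\le\tau$.

A signal with label $\sigma$ ends at $i<\tau$ iff there are reversals on $h$ at

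$$i,\ i-2,\ \dots,\ i-2(k_\sigma-1),$$

and there is none at $i+2$ or at $i-2k_\sigma$. The pair in the opening carries no label, since $k_\sigma\ge2$. The signal has target $\mu$ iff there is a turn on $\mu$ after $i$, with no reversal on $h$ in between. Both conditions are local. In the rest of the proof we consider only signals that end before $\tau$.

The last label determines the current line. If there is no label, the current line is the first one.

At any point, register $x$ holds $\mu$ iff the last earlier signal whose label assigns $x$ has target $\mu$, or there is no such signal and $\mu=g$.

Finally, consider the signals whose label is an assignment to $R(x_1,\dots,x_l)$, for any registers $x_1,\dots,x_l$, and at which these registers held $\nu_1,\dots,\nu_l$. The entry $R(\nu_1,\dots,\nu_l)$ is true iff there is such a signal and the last one assigns true.

All these descriptions quantify only over positions. ∎

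It follows that "$\mu'$ is the successor of the anchor $\mu$" and "$\mu$ is the last anchor" are $\Pi_1$. Once the register values are given, register comparisons, array tests, (T1) and (T2) are local. Test (T3) is $\Pi_1$ and test (T4) is $\Sigma_1$. Both outcomes of every test are therefore $\Sigma_2$.

Quantifying existentially over the register values, we obtain a $\Sigma_2$ formula $\mathrm{Next}_\sigma(\rho)$. It states that the next instruction has label $\sigma$ and target $\rho$. Here $\rho$ is an anchor or, for `explore`, a special symbol *new* that stands for $m+1$.

It remains to follow a route. The agent cannot update a counter on the way, since each update takes a whole block. It uses the current state as its counter instead.

**Lemma 6.** *There are $\Sigma_2$ formulas $\mathrm{Out}(\rho,\nu)$, $\mathrm{In}(\rho,\nu)$ and $\mathrm{End}(\rho)$ with the following property. Let $\rho$ represent $r$, and suppose that $s_N$ lies on $P_r$. Then they express, respectively, that $P_r$ leaves $s_N$ by $\nu$, enters $s_N$ by $\nu$, and ends in $s_N$.*

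*Proof.* For $r=1$, the second move of the trace shows whether $P_1$ is empty or equal to $(h)$. It then suffices to test whether $s_N=I$, which is $\Pi_1$, or $s_N\neq I$, which is $\Sigma_1$.

For $r\ge2$, we quantify existentially over $\rho'=o_{r-1}$. This is the predecessor of $\rho$, or the last anchor if $\rho$ is *new*. We also quantify existentially over a name $(e,\bar p)$ with $\mathrm{Used}_e(\rho',\bar p)$, and require that

> for every predicate and all defined references through anchors up to $\rho'$, the entry of Val for $(\rho',e,\bar p)$ is true iff the corresponding fluent holds in $s_N$.

This requirement is $\Pi_1$ by Lemma 5. The states of $P_r$ are pairwise distinct and differ only on fluents over $S_{r-1}$, so exactly one name meets it. The three formulas then read Leave, Enter and Last at this name, quantifying existentially over the references. ∎

### 5.3 Core rules

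A *rule* consists of a $\Sigma_2$ condition $C(\bar z)$ on the trace so far, and a $\Sigma_1$ requirement $A(\bar z)$ on the trace extended by the next move. Let $C^-$ be $C$ with its position quantifiers restricted so as to ignore the last position. For a finite set of rules, the formula

$$\psi=\bigwedge_{(C,A)}\forall\bar z\,\bigl(\neg C^-(\bar z)\vee A(\bar z)\bigr) \tag{2}$$

has a prenex form with prefix $\forall^*\exists^*$ and a local matrix. By Kamp's theorem, it is equivalent to an FTL formula with the same prefix. Below, "play $\nu$" is the local requirement that the added move is $\nu$.

**Opening rules.** Here $h$ is a parameter, fixed by $\mathrm{mv}(h,1)$ when $N\ge1$.

- If $N=0$, the next move must change the state.
- If $N=1$ and an operator outside $\{h,h^{-1}\}$ is applicable, the next move must lie outside $\{h,h^{-1}\}$. If $N=1$ and there is no such operator, play $h^{-1}$.
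- If $N=2$ and $\mu_2=h^{-1}$, the next move must lie outside $\{h,h^{-1}\}$.
- If $N=2$ and $\mu_2\ne h^{-1}$, or if $N=3$ and $\mu_2=h^{-1}$, play $\mu_N^{-1}$.

These rules have the required form. They permit exactly the intended openings, and none applies once the opening is complete.

**Block rules.** Each condition below includes $\mathrm{Setup}(h,g,\ell)\wedge\mathrm{Next}_\sigma(\rho)$, with one copy of the rule for each label $\sigma$. Let $b$ be the number of reversals on $h$ after $\tau$. Comparing $b$ with the constant $k_\sigma$ is local.

When $b<k_\sigma$:

- **(R1)** If $N>\tau$ and $s_{N-1}=I$, play $h^{-1}$.
- **(R2)** If the test of (R1) fails and $s_N=I$, play $h$.
- **(R3)** If the test of (R1) fails, $s_N\ne I$ and $\mathrm{In}(\ell,\nu)$, play $\nu^{-1}$.

When $b=k_\sigma$, call a move a *hit* if it equals $\rho$ or, when $\rho$ is *new*, if it has an argument that occurs in no earlier move.

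- **(R4)** If $\mu_N$ is a hit, play $\mu_N^{-1}$.
- **(R5)** If $\mu_N$ is not a hit and $\mathrm{Out}(\rho,\nu)$, play $\nu$.
- **(R6)** If $\mu_N$ is not a hit and $\mathrm{End}(\rho)$, the next move must be a hit.

Equality of two states is $\Pi_1$, and being a hit is $\Sigma_1$. These tests and their negations are thus $\Sigma_2$, as are all the conditions. All the requirements are $\Sigma_1$.

*Proof of Theorem 1.* Let $\psi$ be formula (2) for these rules. It depends only on the domain, the setting and the planner. We show by induction on $N$ that its runs are exactly the prefixes of intended runs. The opening has been checked above.

Suppose that the trace so far is intended, contains the opening, and does not end in a goal state. The configuration does not change between two turns. So $\mathrm{Next}_\sigma(\rho)$ identifies the block in progress, and by Lemma 4, $b$ counts the completed pairs of its signal. We follow the three parts of (1).

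*Return.* While the agent retraces the route of $\ell$, we have $b=0$. This route contains $I$ only as its first state. Until the agent arrives there, the tests of (R1) and (R2) fail, and (R3) prescribes the intended move by Lemma 6. On arrival, either $N=\tau$ or $s_{N-1}\ne I$, so only (R2) applies.

*Signal.* Since $I[h]\ne I$, rules (R2) and (R1) alternate until $b=k_\sigma$.

*Walk to the target.* Neither $h^{-1}$ nor any operator of the target route is a hit. By Lemma 6, (R5) leads the agent along that route, and (R6) applies at its end. If $\rho$ is an anchor, the only hit is $\rho$. If $\rho$ is *new*, the legal hits are exactly the applicable operators with an argument outside $S_m$, because a legal undo concerns an operator of the route. Such an operator exists by Lemma 3, unless a goal state has been reached. Rule (R4) then completes the turn.

At each step, the rules therefore permit exactly the intended moves, and at least one is available. By Lemma 3, a goal state is reached within $\mathrm{poly}(n)\cdot T(n)$ blocks, each of polynomial length. ∎

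**Traces without move predicates.** The proof refers to moves only through mv and in. If both can be defined without quantifiers from two consecutive states, then $\psi$ needs only the domain and goal predicates. This is the case in four-operator Blocksworld. For instance, the move is $\mathrm{stack}(x,y)$ iff $\mathrm{on}(x,y)$ becomes true, and $y$ is an argument iff $\mathrm{holding}(y)$ or $\mathrm{clear}(y)$ changes.

## 6 The role of the assumptions

We show that history, undoing and heredity all matter. One domain serves for the three results.

**Corridor.** The domain has the following schemas, where $\bar l=(l_1,l_2,l_3)$ and $\mathrm{on}(\bar l)$ abbreviates three atoms.

| Schema | pre | add | del |
|---|---|---|---|
| choose$(c,c',l)$ | at$(c)$, set$(c,c',l)$ | at$(c')$, on$(l)$ | at$(c)$ |
| unchoose$(c,c',l)$ | at$(c')$, set$(c,c',l)$, on$(l)$ | at$(c)$ | at$(c')$, on$(l)$ |
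| pass$(c,c',\bar l)$ | at$(c)$, check$(c,c',\bar l)$, on$(\bar l)$ | at$(c')$ | at$(c)$ |
| unpass$(c,c',\bar l)$ | at$(c')$, check$(c,c',\bar l)$, on$(\bar l)$ | at$(c)$ | at$(c')$ |

Let $X$ be a list of $M\ge1$ constraints over Boolean variables $v_1,\dots,v_L$, each on three distinct variables. Its *corridor* has cells $c_0,\dots,c_{L+M}$ and literals $(v_i,0),(v_i,1)$. The static facts are:

- $\mathrm{set}(c_{i-1},c_i,l)$, for both literals $l$ of $v_i$;
- $\mathrm{check}(c_{L+j-1},c_{L+j},\bar l)$, for every triple $\bar l$ that satisfies the $j$-th constraint.

The agent starts at $c_0$ with no literal on, and must reach the last cell. A *double corridor* consists of two corridors that share their first and last cells and are otherwise disjoint.

A reachable state consists of a cell $c_i$ of one corridor and an assignment to its first $\min(i,L)$ variables, which satisfies all the constraints passed so far. In particular, these instances are invertible, and $I$ is the only reachable state at $c_0$.

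Let $\mathcal Q_\oplus$ be the family of double corridors whose constraints are linear equations modulo 2. Then $\mathcal Q_\oplus^{\downarrow}$ is tractable. In a sub-instance, a missing cell blocks a corridor, and a missing literal forbids one value of a variable. The assignments with which a given cell can be reached along a given corridor thus form an affine set, possibly empty, however the two literals of each variable are labelled. Goal fluents only add unit equations or conditions that can be checked directly. Gaussian elimination therefore finds a plan if there is one.

By Theorem 2, a $\forall^*\exists^*$ formula controls $\mathcal Q_\oplus^{\downarrow}$ within polynomially many moves in the acting setting.

### 6.1 History and undoing

The *transition structure* of a move consists of the objects, the goal, the states before and after the move, and the atoms that describe the move. A *state-based policy* is a sentence of $C^q_{\infty\omega}$, the infinitary counting logic with $q$ variables, for some $q$. It permits the moves whose transition structure satisfies it. Runs and control are defined as before.

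The next lemma adapts the construction of Cai, Fürer and Immerman [6], in its form for linear equations [2]. We use Hella's bijective game [14]. In each round, Spoiler lifts one of $q$ pairs of pebbles, Duplicator names a bijection between the two structures, and Spoiler places the pair on an element and its image. If Duplicator can always keep the pebbled map a partial isomorphism, then the structures satisfy the same sentences of $C^q_{\infty\omega}$.

**Lemma 7.** *For every $q$, there is an instance of $\mathcal Q_\oplus$ with a satisfiable corridor $X$ and an unsatisfiable corridor $X'$ that has the following property. For each move $o$ from $I$ into $X$, there is a move $o'$ from $I$ into $X'$ whose transition structure satisfies the same sentences of $C^q_{\infty\omega}$.*

*Proof.* Take a connected cubic graph in which deleting any set $Z$ of at most $q+1$ edges leaves a component $K(Z)$ with more than half of the vertices. Large cubic expanders have this property. Note that $Z\subseteq Z'$ implies $K(Z')\subseteq K(Z)$.

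The variables are the edges. For each vertex, $X$ says that the three incident edges sum to 0. The system $X'$ is identical, except that one right-hand side is 1. Then $X$ is satisfiable, and summing all equations shows that $X'$ is not.

For an assignment $f$, let $\pi_f$ fix the two shared cells, exchange corresponding cells of the two corridors, and exchange the literal $(e,\beta)$ of $X$ with the literal $(e,\beta+f(e))$ of $X'$. This permutation preserves the goal and all facts of $I$, except the check facts of the vertices at which $f$ violates $X'$.

Call $f$ *good for $Z$* if it violates exactly one equation of $X'$, at a vertex of $K(Z)$. The zero assignment is good for $\varnothing$. Suppose that $f$ is good for $Z$, with $|Z|\le q$, and let $e$ be an edge. Flip $f$ along a path that avoids $Z$ and leads from the violated vertex to $K(Z\cup\{e\})$. This gives an assignment $f_e$ that is good for $Z\cup\{e\}$ and agrees with $f$ on $Z$.

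Let $e_1$ be the first variable. Choose $f$ good for $\{e_1\}$, and set $o'=\pi_f(o)$. Let $Z$ consist of $e_1$ and the variables of the pebbled literals. Duplicator maintains an assignment $f$ that is good for $Z$, keeps its initial value on $e_1$, and matches the pebbles through $\pi_f$.

Lifting a pair of pebbles preserves this invariant. Duplicator then offers the bijection that acts as $\pi_f$ on cells, and as $\pi_{f_e}$ on the literals of each edge $e$. If Spoiler pebbles a literal of $e$, Duplicator replaces $f$ by $f_e$.

The facts that describe the move and its effects involve only cells and a literal of $e_1$, and $\pi_f$ maps those of $o$ to those of $o'$. A check fact of the violated vertex is never fully pebbled, since that vertex would then be isolated by $Z$ and lie outside $K(Z)$. The pebbled map is therefore always a partial isomorphism. ∎

**Proposition 8.** *No state-based policy controls $\mathcal Q_\oplus$ in the acting setting, with any bound on the number of moves.*

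*Proof.* Suppose that a policy with $q$ variables does, and take the instance of Lemma 7. A run that reaches the goal moves from $I$ into $X$ at some point. The policy therefore also permits a move $o'$ from $I$ into $X'$. A maximal run that starts with $o'$ reaches the goal, so it first returns to $I$. Since the policy ignores the past, this initial segment can be repeated forever. This gives an infinite run, a contradiction. ∎

**Proposition 9.** *Remove unchoose and unpass from the domain, and allow no undo moves. Then $\mathcal Q_\oplus^{\downarrow}$ is still tractable, but no FTL formula controls it.*

*Proof.* The reachable states are unchanged, and the same planner applies. On a trace with one move, a formula with $q$ quantifiers is equivalent to a first-order sentence with $q$ variables about the transition structure. On the instance of Lemma 7, a controlling formula must permit a first move into $X$. It then permits a first move into $X'$, from which the goal is unreachable. ∎

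### 6.2 Heredity

Without heredity, an instance may contain advice that helps a planner but that the agent cannot read.

**Proposition 10.** *Unless P = NP, there is a tractable invertible family that no FTL formula controls within polynomially many moves, in either setting.*

*Proof.* Add a static unary predicate that marks the literals $(v,1)$, and a static binary predicate link. For a 3-CNF formula $X$ on $L$ variables and an assignment $\alpha$, let $\Pi(X,\alpha)$ be the corridor of $X$ together with $L$ disjoint link-cycles on fresh objects. The $i$-th cycle has length $L+2i+\alpha(v_i)$.

Our family consists of the instances $\Pi(X,\alpha)$ in which $\alpha$ satisfies $X$. It is invertible. It is also tractable, since a planner can read $\alpha$ from the cycles.

Suppose that a formula $\psi$ with $q$ quantifiers controls this family within polynomially many moves. For $L$ large enough in terms of $q$, any two of these unions of cycles satisfy the same first-order sentences of quantifier rank $q$. This is a standard consequence of Hanf locality [13, 18].

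No legal move involves a cycle object, so the legal sequences of moves do not depend on $\alpha$. Fix such a sequence and two assignments. In the $q$-round Ehrenfeucht–Fraïssé game, Duplicator plays the identity on the corridor and a winning strategy on the cycles. The resulting tuples satisfy the same atoms at every position. Hence the truth of $\psi$ on this sequence does not depend on $\alpha$.

Given $X$, we can now follow $\psi$ on $\Pi(X,\mathbf 0)$ for polynomially many moves. If $X$ is satisfiable, we are following a run on an instance of the family, so we reach the goal. Otherwise the goal is unreachable. This decides 3-SAT in polynomial time. ∎

## 7 Conclusion

We have characterized the hereditary STRIPS families that FTL controls in polynomially many moves, when moves are recorded and can be undone. They are exactly the tractable ones, and the prefix $\forall^*\exists^*$ used by the learner of [17] already suffices. For such families a control formula always exists in that fragment, whereas a state-based policy need not exist in any finite-variable counting logic.

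Two questions remain open. The first is whether purely universal formulas suffice, since our construction uses an alternation to locate the current state on a stored route. The second is which families can be controlled without revisiting a state, where the trace can no longer be written by doing and undoing.
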